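\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\tr}{\mathbf{tr}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\td}{trdeg}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\codim}{codim}

\begin{document}

\title{\LARGE\textbf{Spectral Rigidity of Generic Robot Networks\\
with Exponential or Gaussian Weights}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of a mobile robot network can be controlled by moving the
robots. In this paper, we determine how much spectral data it takes to fix
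the formation itself, when link weights are exponential or Gaussian
functions of the Euclidean distance. We prove that almost every planar
formation of $n\geq4$ robots is determined, up to isometry and relabeling,
by its adjacency and Laplacian spectra. These spectra amount to $2n-2$
moments, one more than the number of degrees of freedom, and none of the
moments can be omitted. In dimension $d\geq2$, the adjacency spectra at any
$d$ distinct attenuation rates determine almost every formation of
$n\geq d+2$ robots. Both results come from a threshold theorem for lists of
symmetric exponential sums in the distances that include the second
adjacency moment. For $n\geq\binom{d+2}{2}$ robots with $D$ degrees of
freedom, any such list with $D+1$ independent entries determines almost
every formation, and no list with $D$ entries does. The proof combines the
Ax--Schanuel theorem with a submodularity argument. As an application,
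gradient descent on the two moment sequences stabilizes almost every planar
shape, locally and exponentially, without assigning robots to positions.
\end{abstract}

\section{Introduction}

Many coordination algorithms for robot teams perform as well as the spectrum
of the communication network allows. The Laplacian spectrum sets the speed
of consensus \cite{OM04}, and robot motion has been used to optimize its
spectral gap \cite{KM06}. Zavlanos, Preciado and Jadbabaie \cite{ZPJ}
proposed to steer the entire adjacency spectrum of a network with weights
$e^{-c\|x_i-x_j\|}$, by gradient descent on its spectral moments. Their aim
was a team that keeps good spectral properties while it carries out other
tasks. Their analysis uses the $\ell_1$ norm, and they leave the Euclidean
norm and the Laplacian to future work. For unweighted networks, the question
of which moments can be reached is raised in \cite{PZJP}.

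This program depends on two geometric questions. How many moments can be
assigned independently, and what freedom does the team have left once they
are assigned? For distance constraints, such questions are answered by
rigidity theory \cite{AR}, on which distance-based formation control rests
\cite{KBF}. Spectral constraints are different in kind. Each one mixes all
the distances through a transcendental function, and none of them refers to
the labels of the robots.

Several uniqueness results are known for larger data sets. Boutin and Kemper
\cite{BK} showed that the $\binom n2$ unlabeled distances determine a generic
formation, and Gortler, Theran and Thurston \cite{GTT} extended this to the
edge lengths of globally rigid graphs. O'Hara \cite{OH} proved that the
eigenvalues of $[e^{-c\,d(x_i,x_j)}]$, given for \emph{all} $c$, determine a
generic finite metric space. Dym and Gortler \cite{DG} showed that, on a
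space of dimension $D$, generic separation is achieved by $D+1$ invariants
drawn \emph{at random} from a separating semialgebraic family. The moments
of a given network are not drawn at random. In molecular physics, Sadeghi et
al.\ \cite{Sad} use the eigenvalues of fixed distance-dependent matrices as
fingerprints. They assume that the Jacobian has maximal rank, and they give
numerical evidence for uniqueness when eigenvalues outnumber the degrees of
freedom.

In this paper, we answer both questions for generic formations with
exponential or Gaussian weights in the Euclidean distance. A shape of $n$
robots in $\R^d$, $d\geq2$, has $D=dn-\binom{d+1}{2}$ degrees of freedom. We
obtain the following results.
\begin{itemize}
\item In the plane, for $n\geq4$, the adjacency and Laplacian spectra
determine almost every shape. They consist of $2n-2=D+1$ moments, and the
statement fails if any one is omitted (Theorem~\ref{thm_spectra}). This is a
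finite, planar counterpart of Borg's two-spectra theorem \cite{Borg}.
\item In $\R^d$, for $n\geq d+2$, the adjacency spectra at any $d$ distinct
attenuation rates determine almost every shape. For $n>\binom d2+1$, no
$d-1$ spectra do (Theorem~\ref{thm_spectra}).
\item For $n\geq\binom{d+2}{2}$, the threshold is exactly $D+1$ for all
lists of independent symmetric exponential sums that contain the second
adjacency moment or the first Laplacian moment
(Theorem~\ref{thm_threshold}).
\item For the same $n$, any $D$ or fewer of the $2n-2$ moments can be
assigned independently near almost every formation. The gradient law of
\cite{ZPJ}, extended to these moments, reaches them exponentially from
nearby initial conditions (Theorem~\ref{thm_control}).
\end{itemize}

Uniqueness here is global: a generic formation is compared with all other
formations. Counting equations suggests this but does not prove it, because
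the equations could have a hidden symmetry. We use Ax's theorem \cite{Ax} to
show that any such symmetry produces a subspace of distance variations on
which the moments lose rank. This use of Ax's theorem follows the theory of
atypical intersections \cite{Zil}. We then show that the loss is a
submodular function of the subspace. By the standard uncrossing argument,
the worst subspace is invariant under relabeling. There are only eight
invariant subspaces, and they can be checked directly.

The paper proceeds as follows. Section~\ref{sec_prelim} collects the tools
and states the problem. Section~\ref{sec_rigidity} proves the threshold
theorem and applies it to spectra. Section~\ref{sec_control} treats the
gradient controller, and Section~\ref{sec_examples} gives two examples.

\section{Preliminaries \& Problem Definition}
\label{sec_prelim}

\subsection{Notation and Preliminaries}

Throughout, $d\geq2$, $n\geq d+2$ and $p\in\{1,2\}$. A \emph{formation} is a
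point $x=(x_1,\dots,x_n)\in\R^{dn}$. Two formations have the same
\emph{shape} if they differ by an isometry of $\R^d$, possibly a reflection,
and a relabeling of the robots. Let $\E$ be the set of the $E=\binom n2$
pairs of robots, and define $\rho:\R^{dn}\to\R^{\E}$ by
\[
\rho_{ij}(x)=\|x_i-x_j\|_2^{\,p}.
\]
The image of $\rho$ is closed. Two formations have the same shape if and
only if their images differ by a relabeling.

Let $\X$ be the set of formations whose points are distinct and affinely
span $\R^d$. It is open, connected and of full measure, and $\rho$ is
analytic on it. For $x\in\X$, the kernel of $d\rho_x$ consists of the
infinitesimal rigid motions \cite{AR}. Hence
$R_x\triangleq\operatorname{im}d\rho_x$ has dimension
\[
D\triangleq dn-\tbinom{d+1}{2}.
\]
Moreover, $\rho(\X)$ is an embedded $D$-dimensional manifold, since it
corresponds to an open set of Gram matrices of rank $d$.

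\begin{lemma}\label{lem_singular}
Let $\Sigma$ consist of $\rho(\R^{dn}\setminus\X)$ and of the points of
$\rho(\X)$ fixed by a nontrivial relabeling. Then $\Sigma$ is semialgebraic
of dimension at most $D-2$.
\end{lemma}

\begin{proof}
Formations in a hyperplane contribute dimension $D-(n-d)$, and formations
with a collision contribute dimension $D-d$. Now let $x\in\X$ satisfy
$x_{\sigma(i)}=gx_i$ for all $i$, where $g$ is an isometry and
$\sigma(j)\neq j$. Consider the $n-2$ points $x_i$ with
$i\notin\{j,\sigma^{-1}(j)\}$. If they span at least a hyperplane, then the
robots other than $j$ determine $g$, and hence $x_j$, up to two choices.
Such formations have codimension at least $d$. Otherwise these points lie in
a $(d-2)$-flat, which is a condition of codimension $2(n-d-1)\geq2$. The
fibers of $\rho$ on $\X$ have constant dimension, so the image of the
symmetric formations has codimension at least $2$ in $\rho(\X)$.
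\end{proof}

We rely on three published results. The first is stated in the analytic
form that we need.

\begin{theorem}[Ax {\cite[Thm.~3]{Ax}}]\label{thm_ax}
Let $z=(z_1,\dots,z_m)$ be real analytic functions on a connected open
subset of a Euclidean space. Let $h$ be the dimension of their $\Q$-span
modulo real constants, and let $\nu$ be the maximal rank of their Jacobian.
Then
\[
\td_{\R}\R(z_1,\dots,z_m,e^{z_1},\dots,e^{z_m})\geq h+\nu.
\]
\end{theorem}

\begin{theorem}[Boutin and Kemper \cite{BK}]\label{thm_bk}
For $n\geq d+2$ there is a nonzero polynomial on $\R^{dn}$ with the
following property. If it does not vanish at $x$, then every formation with
the same multiset of distances as $x$ has the shape of $x$.
\end{theorem}

The third result is that the real field with exponentiation is o-minimal
\cite{Wil} and has analytic cell decomposition \cite{DM}. We use two
standard consequences \cite{vdD}. A definable set with empty interior has a
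closure of measure zero. If, for each $x$ in a nonempty open set, some $y$
satisfies a definable condition, then $y$ can be chosen as a definable
function of $x$; any definable function on such a set is analytic on some
ball.

For $\gamma\in\R^q$ and $r\in\R^\E$, write
$\gamma\otimes r=(\gamma_k r_{ij})\in\R^{qE}$. Exponentials of vectors are
taken entrywise.

\begin{lemma}\label{lem_exp}
The functions $x\mapsto e^{\langle\lambda,\rho(x)\rangle}$,
$\lambda\in\R^\E$, are linearly independent on every ball in $\X$.
\end{lemma}

\begin{proof}
The mixed derivative $\partial^2/\partial x_i\partial x_j$ annihilates every
entry of $\rho$ except $\rho_{ij}$. It does not annihilate $\rho_{ij}$,
because $d\geq2$. Hence the entries of $\rho$ are linearly independent over
$\R$ modulo constants. Given finitely many $\lambda$, let
$\gamma_1,\dots,\gamma_q$ be a $\mathbb Z$-basis of the group generated by
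their entries, and put $z=\gamma\otimes\rho$. Theorem~\ref{thm_ax} gives
$\td_\R\R(z,e^z)\geq qE+D$, whereas $\td_\R\R(z)=D$. So the $qE$ entries of
$e^z$ are algebraically independent. The given functions are distinct
Laurent monomials in them.
\end{proof}

\subsection{Problem Definition}

For an \emph{attenuation rate} $c>0$, the adjacency matrix $A=A_c(x)$ has
zero diagonal and off-diagonal entries $e^{-c\rho_{ij}(x)}$. The case $p=1$
is the Euclidean model of \cite{ZPJ}, and $p=2$ gives Gaussian weights. The
Laplacian is $L=L_c(x)=\operatorname{diag}(A\mathbf 1)-A$. The spectral
moments are
\[
m_k=\tfrac1n\tr A^k,\qquad l_k=\tfrac1n\tr L^k.
\]
Since $\tr A=0$ and $\det L=0$, the two spectra are equivalent to the $2n-2$
numbers
\begin{equation}\label{eqn_list}
m_2,\dots,m_n,\quad l_1,\dots,l_{n-1}.
\end{equation}

We treat all such lists together. A \emph{descriptor} is a map
$\Phi=(\Phi_1,\dots,\Phi_s):\R^\E\to\R^s$ such that:
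\begin{itemize}
\item each $\Phi_k$ is a finite real linear combination of functions
$e^{\langle\lambda,r\rangle}$, $\lambda\in\R^\E$;
\item each $\Phi_k$ is invariant under relabeling of the robots;
\item $\Phi_1(r)$ is a positive multiple of
$\sum_{ij\in\E}e^{-\kappa r_{ij}}$ for some $\kappa>0$.
\end{itemize}
Any list of moments, at one or several rates, that contains $m_2$ or $l_1$
is a descriptor after reordering. The \emph{rank} $N$ of $\Phi$ is the
maximal rank of $d\Phi_r$ over $r\in\R^\E$. It counts the independent
entries of $\Phi$ on arbitrary weighted graphs and involves no geometry. We
write $F=\Phi\circ\rho$. We say that $\Phi$ \emph{determines} $x$ if every
$y\in\R^{dn}$ with $F(y)=F(x)$ has the shape of $x$.

\begin{problem}[Spectral rigidity]\label{problem}
Given a descriptor, find how many of its entries can be varied independently
by moving the robots, and decide whether it determines almost every
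formation.
\end{problem}

\section{Rigidity of Spectral Moments}
\label{sec_rigidity}

\subsection{Subspaces of Distance Variations}

Fix a descriptor $\Phi$. For a linear subspace $V\subseteq\R^\E$, define
\[
\rk V=\max_{r\in\R^\E}\dim d\Phi_r(V),\qquad
\fl V=\min_{x\in\X}\dim(V\cap R_x).
\]
The first number counts the directions in $V$ that $\Phi$ detects. The
second counts the directions in $V$ along which a formation can flex. By
analyticity, both extrema are attained almost everywhere. Put
\[
\delta(V)\triangleq\rk V-\fl V .
\]
A special role is played by the $n$-dimensional subspace
\[
S\triangleq\{(u_i+u_j)_{ij\in\E}\;:\;u\in\R^n\}.
\]

\begin{lemma}\label{lem_flex}
The following hold.
\begin{enumerate}
\item[(a)] If $V\supseteq S^\perp$, then $\fl V=D-\codim V$.
\item[(b)] If $V\neq0$, then $\fl V<\dim V$.
\item[(c)] If $n\geq\binom{d+2}{2}$, then $\fl S=0$.
\end{enumerate}
\end{lemma}

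\begin{proof}
(a) It suffices to find $x\in\X$ with $R_x+S^\perp=\R^\E$, that is, with no
nonzero vector of $S$ orthogonal to $R_x$. Place the robots on the unit
sphere. The velocities $v_i=u_ix_i$ give
$\dot\rho_{ij}=\frac p2(u_i+u_j)\rho_{ij}$. The inner product of this vector
with $(u_i+u_j)$ is positive unless $u=0$.

(b) Otherwise $V\subseteq R_x$ for all $x\in\X$. For distinct $i,j,k$ there
is $x\in\X$ with $x_j$ the midpoint of $x_i$ and $x_k$. Every $\xi\in R_x$
then satisfies
\begin{equation}\label{eqn_mid}
2^{1-p}\xi_{ik}=\xi_{ij}+\xi_{jk}.
\end{equation}
A vector $\xi\in V$ satisfies \eqref{eqn_mid} for all three choices of the
middle robot. The matrix of this $3\times3$ system has eigenvalues
$2^{1-p}+1$ and $2^{1-p}-2$, which are nonzero. Hence $\xi=0$.

(c) Place robots at the vertices of a simplex and at the midpoints of its
edges, and place any others at distinct interior points. Suppose that
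$d\rho_x(v)=(u_i+u_j)$. We show that $u=0$.

Let $p=1$. By \eqref{eqn_mid}, $u$ vanishes at the midpoints, so their
mutual distances are stationary. They affinely span $\R^d$. After
subtracting a rigid motion, we may therefore assume that $v$ vanishes at the
midpoints. For a vertex $i$, we get $\langle b,v_i\rangle=u_i$ whenever $b$
is the unit vector from a midpoint to $x_i$. A triangular face at $i$
provides three such vectors with $b''=\alpha b+\beta b'$ and
$\alpha,\beta>0$. The triangle inequality gives $\alpha+\beta>1$, so
$u_i=0$. The vectors $b$ span $\R^d$, so $v_i=0$. For an interior robot $j$,
we now have $\langle b,v_j\rangle=u_j$ for the unit vectors $b$ from the
vertices to $x_j$. A positive combination of these vectors is zero, so
$u_j=0$.

Let $p=2$. If $\alpha,\beta\in\R^n$ are affine dependencies of $x$, then
$\sum_{i,j}\alpha_i\beta_j\langle x_i-x_j,v_i-v_j\rangle=0$. Thus
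$\sum_{i\neq j}\alpha_i\beta_j(u_i+u_j)=0$, which means
$\sum_iu_i\alpha_i\beta_i=0$. The dependencies of two edges at a vertex $i$,
each with its midpoint, overlap only at $i$. So $u$ vanishes at the
vertices. For any other robot $j$, let $\alpha=\beta$ express $x_j$ through
the vertices. This gives $u_j=0$.
\end{proof}

Our positive results assume that
\begin{equation}\label{eqn_star}
n\geq\tbinom{d+2}{2}\quad\text{or}\quad\rk S=n.
\end{equation}
The second alternative serves only to include small teams.

\begin{lemma}\label{lem_delta}
Assume \eqref{eqn_star}. Then $\delta(V)\geq\min\{0,N-D\}$ for every $V$. If
$N>D$, then $\delta(V)>0$ for every $V\neq0$.
\end{lemma}

\begin{proof}
Given $V$ and $W$, choose $r$ and $x$ that attain the extrema for $V$, $W$,
$V+W$ and $V\cap W$ simultaneously. Linear algebra gives
\begin{align*}
\rk(V+W)+\rk(V\cap W)&\leq\rk V+\rk W,\\
\fl(V+W)+\fl(V\cap W)&\geq\fl V+\fl W.
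\end{align*}
So $\delta$ is submodular. It takes finitely many values, and the sum of two
minimizers is a minimizer. Hence there is a minimizer $V^\star$ that
contains all the others, and $\delta(V^\star)\leq\delta(0)=0$. Relabeling
preserves $\delta$, so it preserves $V^\star$.

For $n\geq4$, the representation $\R^\E$ of the symmetric group is the sum
of three nonisomorphic irreducible representations, indexed by the
partitions $(n)$, $(n-1,1)$ and $(n-2,2)$ \cite{Sag}. The first two make up
$S$, and the third is $S^\perp$. Therefore $V^\star\subseteq S$ or
$V^\star\supseteq S^\perp$.

Suppose that $0\neq V^\star\subseteq S$. If $\rk S=n$, then
$\rk V^\star=\dim V^\star>\fl V^\star$ by Lemma~\ref{lem_flex}(b). If
$n\geq\binom{d+2}2$, then $\fl V^\star=0$ by Lemma~\ref{lem_flex}(c). Also
$\rk V^\star\geq1$, since $\sum\xi_{ij}e^{-\kappa r_{ij}}$ is not
identically zero for $\xi\neq0$. Both cases contradict
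$\delta(V^\star)\leq0$.

Suppose that $V^\star\supseteq S^\perp$. Then
$\rk V^\star\geq N-\codim V^\star$, and Lemma~\ref{lem_flex}(a) gives
$\delta(V^\star)\geq N-D$. We conclude that either $V^\star=0$ or
$N-D\leq\delta(V^\star)\leq0$. Both claims follow.
\end{proof}

\subsection{Uniqueness Analysis}

Let $\gamma_1,\dots,\gamma_q$ be a $\mathbb Z$-basis of the group generated
by the entries of all exponents $\lambda$ in $\Phi$. Then
$\Phi(r)=P(e^{\gamma\otimes r})$ for a vector $P$ of real Laurent
polynomials. For a subspace $T\subseteq\R^{qE}$ defined over $\Q$, put
$V_T=\{\xi\in\R^\E:\gamma\otimes\xi\in T\}$. Call $x\in\X$ \emph{typical}
if, for all such $T$,
\[
\dim(V_T\cap R_x)=\fl V_T,\qquad \dim d\Phi_{\rho(x)}(V_T)=\rk V_T.
\]
This property depends only on $\rho(x)$. The minors of $d\Phi$ on $V_T$ are
exponential sums. By Lemma~\ref{lem_exp}, a nonzero minor does not vanish
identically on $\rho(\X)$. There are countably many $T$, so almost every
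formation is typical.

The next lemma turns a family of formations with equal descriptors into a
subspace on which $\delta$ is small.

\begin{lemma}\label{lem_key}
Let $U$ be an open ball, and let $x,y:U\to\X$ be analytic maps with
$F\circ x=F\circ y$. Suppose that $y(t_0)$ is typical for some $t_0\in U$.
Let $\tau=\td_\R\R(\rho\circ x)$, and let $\nu$ be the maximal rank of the
Jacobian of $(\rho\circ x,\rho\circ y)$. Then there is a subspace $V$ with
\[
\delta(V)\leq\tau-\nu,
\]
such that, if $V=0$, then $\rho\circ y=G(\rho\circ x)+b$ for a constant
matrix $G$ and a constant vector $b$.
\end{lemma}

\begin{proof}
Put $z=\gamma\otimes\rho(x)$ and $z'=\gamma\otimes\rho(y)$. Let $h$ be the
dimension of the $\Q$-span of the entries of $z$ modulo constants. Let
$\Lambda$ be the space of all $\lambda\in\Q^{qE}$ for which
$\langle\lambda,z'\rangle$ lies in this span modulo constants. Set
$T=\Lambda^\perp\subseteq\R^{qE}$ and $V=V_T$. If $V=0$, the linear forms
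$\xi\mapsto\langle\lambda,\gamma\otimes\xi\rangle$, $\lambda\in\Lambda$,
span the dual of $\R^\E$. This gives the last assertion.

Let $\M$ be the fraction field of the ring of analytic functions on $U$.
Consider the subfields $K_0=\R(z,e^z)$ and $K=K_0(z',e^{z'})$. Modulo
constants, the entries of $z$ and $z'$ span a $\Q$-space of dimension
$h+\dim T$. Theorem~\ref{thm_ax} gives $\td_\R K\geq h+\dim T+\nu$. Since
$\td_\R K_0\leq\tau+h$, we obtain
\begin{equation}\label{eqn_lower}
\td_{K_0}K\geq\dim T+\nu-\tau.
\end{equation}

The left side is the dimension of the $\M$-vector space of derivations
$\partial:K\to\M$ that vanish on $K_0$. These are abstract derivations, and
they need not obey the chain rule for the exponential. Each is determined by
\[
\xi=\partial\rho(y)\in\M^\E,\qquad
\eta=\partial(e^{z'})/e^{z'}\in\M^{qE}.
\]
These vectors satisfy three constraints.

First, every element of $\Lambda$ has a nonzero multiple
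$\lambda\in\mathbb Z^{qE}$ for which both $\langle\lambda,z'\rangle$ and
$e^{\langle\lambda,z'\rangle}$ lie in $K_0$. Hence $\xi\in V\otimes\M$ and
$\eta\in T\otimes\M$.

Second, $\partial$ extends to $\M$, since the characteristic is zero.
Applying it to the polynomial identities
$\rho_{ij}(y)^{2/p}=\|y_i-y_j\|_2^2$ gives $\xi=d\rho_y(\partial y)$. So
$\xi$ lies in the column space of $d\rho_y$ over $\M$.

Third, $P(e^{z'})=P(e^z)$ has entries in $K_0$. Hence $J\eta=0$, where $J$
is the Jacobian of $w\mapsto P(e^w)$ at $w=z'$.

The rank over $\M$ of a matrix of analytic functions is at least its rank at
$t_0$, and $d\rho_y$ has rank $D$ everywhere. Therefore $\xi$ is confined to
a space of dimension at most $\dim(V\cap R_{y(t_0)})=\fl V$. Moreover,
$\gamma\otimes V\subseteq T$, and
$J(t_0)(\gamma\otimes v)=d\Phi_{\rho(y(t_0))}v$ for $v\in\R^\E$. Therefore
$\eta$ is confined to a space of dimension at most $\dim T-\rk V$. We
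conclude that
\[
\td_{K_0}K\leq\dim T-\delta(V).
\]
Comparison with \eqref{eqn_lower} proves the lemma.
\end{proof}

We can now answer Problem~\ref{problem}.

\begin{theorem}[Threshold]\label{thm_threshold}
Let $d\geq2$, $n\geq d+2$ and $p\in\{1,2\}$. Let $\Phi$ be a descriptor with
$s$ entries and rank $N$.
\begin{enumerate}
\item[(a)] If \eqref{eqn_star} holds, then $dF$ has rank $\min\{N,D\}$ at
almost every formation.
\item[(b)] If \eqref{eqn_star} holds and $N\geq D+1$, then there is an open
set $\Omega\subseteq\X$ of full measure such that, for every $x\in\Omega$,
$dF_x$ has rank $D$ and $\Phi$ determines $x$.
\item[(c)] If $s\leq D$, then $\Phi$ fails to determine a set of formations
of positive measure.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $k$ be the maximal rank of $dF$ on $\X$. It is attained on an open
set of full measure, and $k\leq\min\{N,D\}$. Choose a typical $x_0$ in this
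set. Near $x_0$, the level set of $F$ is an analytic manifold whose tangent
spaces $\ker dF$ contain $\ker d\rho$. If $y$ parametrizes it, then
$\rho\circ y$ has rank $D-k$. Apply Lemma~\ref{lem_key} with $x\equiv x_0$,
so that $\tau=0$. It gives a subspace with $\delta(V)\leq k-D$. By
Lemma~\ref{lem_delta}, $k\geq\min\{N,D\}$.

(b) Let $B$ be the set of $x\in\X$ for which some $y\in\R^{dn}$ has
$F(y)=F(x)$ but a different multiset of distances. This set is definable.
Suppose that it has an interior point. Then there are a ball $U\subseteq B$
and a choice $y(x)$ of such formations, with $y$ and $\rho\circ y$ analytic
on $U$. By (a), we may assume that $dF$ has rank $D$ on $U$.

Since $F=\Phi\circ\rho\circ y$ on $U$, the map $\rho\circ y$ has rank at
least $D$. Its image is therefore not contained in $\Sigma$, by
Lemma~\ref{lem_singular}. After shrinking $U$, we have $y(U)\subseteq\X$.
Now $\rho\circ y$ is a submersion into $\rho(\X)$, so its image is open
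there. Hence $y(U)$ contains a typical formation.

Apply Lemma~\ref{lem_key} with $x$ the identity map, so that $\tau=D$ and
$\nu\geq D$. It gives $\delta(V)\leq0$. Lemma~\ref{lem_delta} forces $V=0$,
and so $\rho(y(x))=G\rho(x)+b$ on $U$. Equality of the first entries of the
descriptor reads
\[
\sum_{ij\in\E}e^{-\kappa b_{ij}}e^{-\kappa(G\rho(x))_{ij}}
=\sum_{ij\in\E}e^{-\kappa\rho_{ij}(x)}.
\]
By Lemma~\ref{lem_exp}, each of the $E$ distinct exponents on the right
occurs among the $E$ exponents on the left. Thus $G$ is a permutation
matrix, and comparing coefficients gives $b=0$. Then $x$ and $y(x)$ have the
same multiset of distances, a contradiction.

So $B$ has empty interior, and its closure has measure zero. To obtain
$\Omega$, remove from $\X$ this closure, the zero set of the polynomial of
Theorem~\ref{thm_bk}, and the set where $dF$ has rank below $D$.

(c) Suppose first that the maximal rank of $dF$ is less than $D$. By the
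constant rank theorem, almost every formation lies on a curve along which
$F$ is constant and $\rho$ is not. Such a curve contains infinitely many
shapes.

We may therefore assume that $s=D$ and that $dF$ has rank $D$ almost
everywhere. Write $\Phi=(\Phi',\Phi_D)$. The set
$\mathcal M=\rho(\R^{dn})\setminus\Sigma$ is a $D$-dimensional manifold on
which relabeling acts freely. By Lemma~\ref{lem_singular}, $\Phi'(\Sigma)$
has measure zero in $\R^{D-1}$. By Sard's theorem, almost every point of
$\R^{D-1}$ is a regular value of $\Phi'|_{\mathcal M}$ outside
$\Phi'(\Sigma)$. Since $\Phi'\circ\rho$ is a submersion almost everywhere,
almost every $x$ is mapped to such a value and has
$\operatorname{rank}dF_x=D$.

Take any such $x$ in the nonempty open set where
$\sum e^{-\kappa\rho_{ij}(x)}>E-\frac12$. The level set
\[
C=\{r\in\rho(\R^{dn}):\Phi'(r)=\Phi'(\rho(x))\}
\]
is closed. It is bounded, since $\frac12<e^{-\kappa r_{ij}}\leq1$ on it.
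Thus $C$ is a compact curve without boundary in $\mathcal M$, and its
quotient by relabeling is a union of circles. On the circle through the
shape of $x$, the function $\Phi_D$ has nonzero derivative at that shape. It
therefore takes the same value at another point of the circle. This point is
a different shape with the same descriptor.
\end{proof}

\subsection{Adjacency and Laplacian Spectra}

It remains to compute ranks. In the next two lemmas, the weights
$a_{ij}=e^{-r_{ij}}$ are free positive variables, and ``generic'' means
outside the zero set of a nonzero analytic function.

We use the familiar device of attaching a node weakly. Consider a graph with
weights $a$ on $m$ nodes and weights $\epsilon w_1,\dots,\epsilon w_m$ on
the edges to a new node. Primes denote the matrices of the larger graph. In
the variables $r$, changing $\epsilon$ is a translation. Suppose that some
smooth functions of the moments of the larger graph, which may depend on
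$\epsilon$, converge locally in $C^1$ to a map $\Psi(a,w)$ as
$\epsilon\to0$. Then, by semicontinuity, $\rk V$ is at least the rank of
$d\Psi$ on $V$, for every $V$. The traces of the smaller graph are such
limits. By Newton's identities, the coefficients of the characteristic
polynomials are also available.

\begin{lemma}\label{lem_AL}
For $n\geq4$, the list \eqref{eqn_list} has rank $2n-2$ and satisfies
$\rk S=n$.
\end{lemma}

\begin{proof}
We may rescale $r$ so that $c=1$. Two limits are available. The first is
\[
Q=-\epsilon^{-2}\det A'=w^T\adj(A)w.
\]
By the matrix-tree theorem, the product of the nonzero eigenvalues of $L'$,
divided by $(m+1)\epsilon$, tends to $\theta(a)\sum_iw_i$. Here
$\theta(a)>0$ is the weighted number of spanning trees of the smaller graph.
If $A$ is invertible, the $w$-gradient $2\adj(A)w$ of $Q$ ranges over an
open set.

Let $m=3$. The traces of $L$, $A^2$ and $A^3$ give the sum, the sum of
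squares and the product of the three weights. These have rank $3$ when the
weights are distinct. On four nodes we have the identity
\begin{multline*}
\tfrac32\tr A'^2+\tfrac14(\tr L')^2-\tr L'^2\\
=2\epsilon(a_{23}w_1+a_{13}w_2+a_{12}w_3).
\end{multline*}
This linear form, $\sum_iw_i$ and $Q$ have independent $w$-gradients for
generic $(a,w)$. The Jacobian of $\Psi$ is block triangular, so the rank for
$n=4$ is $6=E$. In particular, $\rk S=4$.

For $m\geq4$, let $\Psi$ consist of the list for $m$ nodes, $Q$ and
$\theta(a)\sum_iw_i$. For generic $(a,w)$ its rank is $(2m-2)+2$. Suppose
that $d\Psi$ annihilates $(u_i+u_j)$. Then $u_1=\dots=u_m=0$ by induction.
The remaining variation only rescales $w$, and $Q\neq0$ generically, so
$u_{m+1}=0$.
\end{proof}

\begin{lemma}\label{lem_rates}
Let $0<c_1<\dots<c_d$ and $n\geq d+2$. The list of the moments
$m_2,\dots,m_n$ at these $d$ rates has rank at least $D+1$ and satisfies
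$\rk S=n$.
\end{lemma}

\begin{proof}
Let $A_j$ have off-diagonal entries $a_{ik}^{c_j}$, and let
$B^j=\adj(A_j)$. With powers of $w$ taken entrywise, define
\[
Q_0=\sum_iw_i^{2c_1},\qquad
Q_j=-\epsilon^{-2c_j}\det A_j'=(w^{c_j})^TB^jw^{c_j}.
\]

\emph{Step 1: if $m\geq d+1$, then $Q_0,\dots,Q_d$ have independent
$w$-gradients for generic $(a,w)$.} The entries $B^j_{11},\dots,B^j_{m1}$
are nonzero at $a\equiv1$, since $m\geq3$. They scale by different factors
under $a_{ik}\mapsto t_it_ka_{ik}$. So for generic $a$ they are nonzero and
pairwise distinct.

Put $w_i=t^{i-1}$ and let $t\to0$. Up to a nonzero constant in each row, the
matrix $[w_i\,\partial Q_j/\partial w_i]$, with $0\leq j\leq d$ and
$1\leq i\leq d+1$, has entries
\[
t^{\kappa_j(i-1)}(b_{ji}+o(1)).
\]
Here $\kappa_0=2c_1$ and $b_{0i}=1$, while $\kappa_j=c_j$ and
$b_{ji}=B^j_{i1}$ for $j\geq1$. By the rearrangement inequality, the
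lowest-order terms of the determinant assign larger $\kappa_j$ to earlier
columns. If the $\kappa_j$ are distinct, there is one such term. Otherwise
$\kappa_0=\kappa_j$ for exactly one $j\geq1$, and there are two. Their sum
is then a nonzero multiple of $B^j_{i1}-B^j_{i+1,1}$ for some $i$. In both
cases the determinant is nonzero for small $t$.

\emph{Step 2: for $d=2$ and $n=4$, the rank is $E=6$.} On three nodes, the
$r$-gradients of $\tr A_1^2$, $\tr A_2^2$ and $\tr A_2^3$ are proportional
to $(a_{ik}^{2c_1})$, $(a_{ik}^{2c_2})$ and $(1,1,1)$. They form a
generalized Vandermonde matrix, which is invertible for distinct weights.
Let $H_j=\frac16\tr A_j'^3$. Then
\[
H_j=(a_{12}a_{13}a_{23})^{c_j}
+\epsilon^{2c_j}\sum_{i<k}(a_{ik}w_iw_k)^{c_j}.
\]
Hence $\epsilon^{-2c_1}(H_1-H_2^{c_1/c_2})$ tends to
$\widehat Q=\sum_{i<k}(a_{ik}w_iw_k)^{c_1}$.

By analyticity, it suffices to show that $\widehat Q,Q_1,Q_2$ have
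independent $w$-gradients at some point with $a\equiv1$. Put $Y=w^{c_1}$ and
$\omega=c_2/c_1>1$. The gradients of $\widehat Q$ and $Q_1$ span the same
space as those of $\sum Y_i$ and $\sum Y_i^2$, while
\[
Q_2=2\sum_{i<k}Y_i^\omega Y_k^\omega-\sum_iY_i^{2\omega}.
\]
If the three gradients were always dependent, $Q_2$ would be constant on
each circle $\{\sum Y_i=2,\ \sum Y_i^2=\sigma\}$ with $\frac43<\sigma<2$.
These circles lie in the open positive orthant. By continuity, $Q_2$ would
also be constant on the circle with $\sigma=2$. But on that circle it takes
the value $0$ at $(1,1,0)$, and the value
$3^{-2\omega}4^\omega(4-4^\omega)\neq0$ at $(\frac43,\frac13,\frac13)$.

\emph{Step 3: for $n=d+2$, the rank is $E=D+1$.} We use induction on $d$,
starting from Step~2. Let $d\geq3$ and $m=d+1$. By the induction hypothesis,
the traces of orders $2,\dots,m$ at the rates $c_2,\dots,c_d$ form an
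immersion near a generic $a$. Apply a smooth local left inverse of this
immersion to the same traces of the larger graph. The result is
$\hat a=a+O(\epsilon^{2c_2})$ in $C^1$. Since $c_2>c_1$,
\[
\epsilon^{-2c_1}\Big(\tfrac12\tr A_1'^2-\sum_{i<k\leq m}\hat a_{ik}^{2c_1}\Big)
\to Q_0 .
\]
So we may take $\Psi=(a,Q_0,\dots,Q_d)$, which has full rank by Step~1. In
particular, $\rk S=n$.

\emph{Step 4: larger $n$.} By Step~1, the functions $Q_1,\dots,Q_d$ raise
the rank by $d$ with each new node. The number $D$ also rises by $d$. The
equality $\rk S=n$ passes to the larger graph as in Lemma~\ref{lem_AL}, with
$Q_1$ in place of $Q$.
\end{proof}

\begin{theorem}[Spectral rigidity]\label{thm_spectra}
Let the weights be exponential ($p=1$) or Gaussian ($p=2$) in the Euclidean
distance.
\begin{enumerate}
\item[(a)] Let $d=2$, $n\geq4$ and $c>0$. There is an open set
$\Omega\subset\R^{2n}$ of full measure such that, if $x\in\Omega$ and $y$ is
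any planar formation with
\[
\operatorname{spec}A_c(y)=\operatorname{spec}A_c(x),\quad
\operatorname{spec}L_c(y)=\operatorname{spec}L_c(x),
\]
then $y$ has the shape of $x$. If any one of the $2n-2$ moments
\eqref{eqn_list} is omitted, uniqueness fails on a set of positive measure.
\item[(b)] Let $d\geq2$ and $n\geq d+2$, and let $c_1,\dots,c_d$ be any
distinct positive rates. The spectra of $A_{c_1}(x),\dots,A_{c_d}(x)$
determine every formation $x$ in an open set of full measure. If
$n>\binom d2+1$, then any $d-1$ adjacency or Laplacian spectra of almost
every formation are shared by a continuum of shapes.
\end{enumerate}
\end{theorem}

\begin{proof}
In the plane, $D=2n-3$. The two uniqueness statements follow from
Theorem~\ref{thm_threshold}(b), together with Lemmas~\ref{lem_AL} and
\ref{lem_rates}. If one moment is omitted from \eqref{eqn_list}, the
remaining list has $D$ entries and still contains $m_2$ or $l_1$. So
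Theorem~\ref{thm_threshold}(c) applies. Finally, $d-1$ spectra amount to
$(d-1)(n-1)=D-(n-\binom d2-1)$ moments, and the last statement follows from
the constant rank theorem.
\end{proof}

\begin{remark}[Genericity]
Only the formation $x$ is assumed to be generic. The rates are arbitrary,
and the competing formation $y$ may be symmetric, degenerate or far from
$x$. The proof does not describe $\Omega$ explicitly, so it makes no claim
about a particular formation, such as a regular polygon.
\end{remark}

\section{Control of Formation Shape}
\label{sec_control}

\subsection{Controller Design}

Consider single-integrator robots $\dot x=u$. Select some of the moments
\eqref{eqn_list}, with target values $m_k^\star$ and $l_k^\star$. Following
\cite{ZPJ}, define
\[
f(x)=\sum_k\frac{(m_k(x)-m_k^\star)^2}{4k}
+\sum_k\frac{(l_k(x)-l_k^\star)^2}{4k},
\]
where the sums run over the selected moments, and set
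\begin{equation}\label{eqn_flow}
\dot x=-\nabla f(x).
\end{equation}
On $\X$, the chain rule gives
\[
u_i=\frac{cp}{n}\sum_{j\neq i}g_{ij}\,A_{ij}\,
\|x_i-x_j\|_2^{p-2}(x_i-x_j),
\]
where
\begin{multline*}
g_{ij}=\sum_k(m_k-m_k^\star)[A^{k-1}]_{ij}\\
+\sum_k\frac{l_k-l_k^\star}{2}
\big([L^{k-1}]_{ii}+[L^{k-1}]_{jj}-2[L^{k-1}]_{ij}\big).
\end{multline*}
All robots run the same law with the same target values. No robot is told
which position it should occupy.

\subsection{Convergence Analysis}

\begin{theorem}\label{thm_control}
Let $p\in\{1,2\}$ and $c>0$.
\begin{enumerate}
\item[(a)] Let $d\geq2$ and $n\geq\binom{d+2}{2}$, and select any $s\leq D$
of the moments \eqref{eqn_list}. For almost every $x^\star$ there are
neighborhoods of $x^\star$ in $\R^{dn}$, and of its moment vector in $\R^s$,
with the following property. For every initial condition in the first and
every target in the second, \eqref{eqn_flow} converges exponentially to a
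formation that has exactly the target moments.
\item[(b)] Let $d=2$ and $n\geq4$. Select all the moments \eqref{eqn_list},
and let the targets be those of a formation $x^\star$ in the set $\Omega$ of
Theorem~\ref{thm_threshold}(b). Then there are $\eta,C>0$ such that every
$x$ with $f(x)<\eta$ lies within distance $C\sqrt{f(x)}$ of a formation with
the shape of $x^\star$. From every such $x$, \eqref{eqn_flow} converges
exponentially to a formation with that shape.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the following observation. Suppose that a trajectory stays in
a region where
\begin{equation}\label{eqn_PL}
\mu f\leq\|\nabla f\|^2\leq\mu'^2f
\end{equation}
for constants $\mu,\mu'>0$. Then $f(x(t))\leq e^{-\mu t}f(x(0))$, and the
length of the trajectory after time $t$ is at most
$(2\mu'/\mu)e^{-\mu t/2}\sqrt{f(x(0))}$.

(a) Extend the selection to $\min\{D,2n-2\}$ moments. At most one moment is
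then missing, so the extended list is a descriptor. Its entries are
independent by Lemma~\ref{lem_AL}. By Theorem~\ref{thm_threshold}(a), the
selected moments form a submersion on a closed ball around almost every
$x^\star$. On this ball, \eqref{eqn_PL} holds with constants that do not
depend on the target. If the initial condition and the target are close
enough to $x^\star$ and its moments, the length bound keeps the trajectory
in the ball.

(b) The potential is translation invariant, so the flow preserves the
centroid. We restrict attention to centered formations. Eigenvalues depend
continuously on the moments. Hence, on a sufficiently small sublevel set of
$f$, the second smallest eigenvalue $\lambda_2(L)$ is bounded away from
zero.

A formation of diameter $\Delta$ splits into two groups at distance at least
$\Delta/(n-1)$, as can be seen by projecting it on a diameter. Using the
centered indicator vector of one group as a test vector gives
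\[
\lambda_2(L)\leq n\,e^{-c(\Delta/(n-1))^p}.
\]
Small closed sublevel sets of $f$ are therefore compact, and they shrink to
the zero set $Z$ of $f$.

Since $x^\star\in\Omega$, the set $Z$ consists exactly of the centered
formations with the shape of $x^\star$. It is a compact manifold in $\X$,
and $dF$ is injective on its normal spaces. Let $\pi(x)$ be the point of $Z$
nearest to $x$, and put $\varrho=\|x-\pi(x)\|$. Near $Z$, Taylor's formula
shows that $f$ is comparable to $\varrho^2$, that
$\|\nabla f\|=O(\varrho)$, and that
\[
\langle\nabla f(x),x-\pi(x)\rangle=2f(x)+O(\varrho^3).
\]
This proves the distance bound, and it proves \eqref{eqn_PL} on
$\{f<\eta\}$ for small $\eta$. That set is invariant under the flow.
\end{proof}

\begin{remark}[Scope of convergence]
These convergence statements are local, and $f$ may have other local minima.
Part~(b) does, however, give a test that is valid on the whole configuration
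space. Whatever method moves the robots, a small spectral error certifies a
small error in shape.
\end{remark}

\section{Examples}
\label{sec_examples}

\begin{example}[Random Geometric Network]
Place ten robots independently and uniformly in the unit square, as in the
second example of \cite{ZPJ}, and use the Euclidean distance. Here $D=17$,
and the following statements hold with probability one. Fixing
$m_2,m_3,m_4$ leaves a $14$-dimensional family of nearby shapes. Fixing the
whole adjacency spectrum leaves $8$ dimensions for other tasks. Each of
$l_1,\dots,l_8$ removes one more dimension, after which the shape is
isolated. Adding $l_9$ excludes every other planar shape.
\end{example}

\begin{example}[Manhattan Distance]
The Euclidean norm cannot be replaced by the $\ell_1$ norm. Consider the
open set of planar formations in which both coordinates increase strictly
with the label $i$. On this set, the $\ell_1$ distances depend only on the
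$n$ sums $x_{i1}+x_{i2}$. Each of these formations therefore shares all of
its spectra, at all rates, with a continuum of other shapes.
\end{example}

\section{Conclusions and Future Research}

We showed that, for generic formations with exponential or Gaussian weights,
spectral constraints obey an exact counting rule. For
$n\geq\binom{d+2}{2}$, the independent entries of a descriptor remove
degrees of freedom one at a time until none is left, and one further entry
removes all global ambiguity. In the plane, the adjacency and Laplacian
spectra lie exactly at this threshold for every $n\geq4$. They can therefore
serve as a label-free specification of a generic shape, which the gradient
law stabilizes locally.

Several questions remain open. One is to describe the exceptional formations
explicitly. Another is to treat algebraic weights, such as power-law path
loss, for which our use of Ax's theorem does not apply. A third is whether a
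generic planar shape can be computed from its two spectra in polynomial
time.

\begin{thebibliography}{99}

\bibitem{OM04} R. Olfati-Saber and R. M. Murray, ``Consensus problems in
networks of agents with switching topology and time-delays,'' \emph{IEEE
Trans. Automat. Control}, vol.~49, 2004.

\bibitem{KM06} Y. Kim and M. Mesbahi, ``On maximizing the second smallest
eigenvalue of a state-dependent graph Laplacian,'' \emph{IEEE Trans.
Automat. Control}, vol.~51, 2006.

\bibitem{ZPJ} M. M. Zavlanos, V. M. Preciado and A. Jadbabaie, ``Spectral
control of mobile robot networks,'' arXiv:1010.0034, 2010.

\bibitem{PZJP} V. M. Preciado, M. M. Zavlanos, A. Jadbabaie and G. J.
Pappas, ``Distributed control of the Laplacian spectral moments of a
network,'' arXiv:1001.4122, 2010.

\bibitem{AR} L. Asimow and B. Roth, ``The rigidity of graphs, II,''
\emph{J. Math. Anal. Appl.}, vol.~68, 1979.

\bibitem{KBF} L. Krick, M. E. Broucke and B. A. Francis, ``Stabilisation of
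infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J.
Control}, vol.~82, 2009.

\bibitem{BK} M. Boutin and G. Kemper, ``On reconstructing $n$-point
configurations from the distribution of distances or areas,'' \emph{Adv.
Appl. Math.}, vol.~32, 2004.

\bibitem{GTT} S. J. Gortler, L. Theran and D. P. Thurston, ``Generic
unlabeled global rigidity,'' \emph{Forum Math. Sigma}, vol.~7, 2019.

\bibitem{OH} J. O'Hara, ``Distinguishing finite metric spaces via similarity
spectra,'' arXiv:2502.08980, 2025.

\bibitem{DG} N. Dym and S. J. Gortler, ``Low dimensional invariant
embeddings for universal geometric learning,'' arXiv:2205.02956, 2022.

\bibitem{Sad} A. Sadeghi, S. A. Ghasemi, B. Schaefer, S. Mohr, M. A. Lill
and S. Goedecker, ``Metrics for measuring distances in configuration
spaces,'' \emph{J. Chem. Phys.}, vol.~139, 2013.

\bibitem{Borg} G. Borg, ``Eine Umkehrung der Sturm-Liouvilleschen
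Eigenwertaufgabe,'' \emph{Acta Math.}, vol.~78, 1946.

\bibitem{Ax} J. Ax, ``On Schanuel's conjectures,'' \emph{Ann. of Math.},
vol.~93, 1971.

\bibitem{Zil} B. Zilber, ``Exponential sums equations and the Schanuel
conjecture,'' \emph{J. London Math. Soc.}, vol.~65, 2002.

\bibitem{Wil} A. J. Wilkie, ``Model completeness results for expansions of
the ordered field of real numbers by restricted Pfaffian functions and the
exponential function,'' \emph{J. Amer. Math. Soc.}, vol.~9, 1996.

\bibitem{DM} L. van den Dries and C. Miller, ``On the real exponential field
with restricted analytic functions,'' \emph{Israel J. Math.}, vol.~85, 1994.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal
Structures}. Cambridge University Press, 1998.

\bibitem{Sag} B. E. Sagan, \emph{The Symmetric Group}, 2nd ed. Springer,
2001.

\end{thebibliography}

\end{document}
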